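# On Randomized Tracking in Non-differentiable Time-varying Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how accurately one can track the minimizer of a non-differentiable, strongly convex cost on $\mathbb R^n$ from a fixed number of subgradients per sample. The minimizer moves by at most $\sigma$ between samples, within a known compact set near which the subgradients are bounded. The known error floor of the running subgradient method is $O(\sigma^{1/3})$. For fixed $n\ge2$ and $\sigma\to0$, the best worst-case floor of any deterministic method has order $\sigma^{1/2}$. We show that randomization goes below this limit, in root mean square, when the costs and their subgradients are fixed in advance. With $n$ subgradients per sample we obtain the order $\sigma^{n/(2n-1)}$, and no fixed number of subgradients does better. With one subgradient per sample, the optimal order is $\sigma^{3/5}$ in the plane and $\sigma^{1/2+o(1)}$ for $n\ge3$.

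## I. INTRODUCTION

Many estimation and control tasks lead to non-differentiable convex programs whose data change too quickly for each instance to be solved. We consider the problem

$$\min_{x\in\mathbb R^n} f(x;t),\qquad t\ge0,\tag{1}$$

sampled at times $t_0,t_1,\dots$. The cost is strongly convex, and its minimizer moves by at most $\sigma$ from one sample to the next. A running method evaluates a few subgradients of each sample. Its asymptotic distance from the minimizer is called its error floor.

Simonetto and Leus [1, Theorem 1] bound this floor for the running subgradient method. With the best stepsize, their bound has order $\sigma^{1/3}$. Floors linear in $\sigma$ are known for smooth costs and for composite costs with an available proximal mapping [1, Theorem 2], [2], [3]; matching lower bounds for the smooth case are in [3]. Without such structure, the published guarantees known to us retain the cube root. The optimal dynamic regret for strongly convex losses is $\tilde O(T^{1/3}P^{2/3})$ for horizon $T$ and path length $P$ [5], [6], and at $P=\sigma T$ it gives an average distance $\tilde O(\sigma^{1/3})$. The same order appears in stochastic tracking [4].

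In this paper, we determine the best worst-case floor in the following cases. The dimension $n\ge2$ and the number $q$ of subgradients per sample are fixed, and $\sigma\to0$.

| Methods | Case | Order of the floor |
|---|---|---|
| deterministic | any $q$ | $\sigma^{1/2}$ |
| randomized | $q\ge n$ | $\sigma^{n/(2n-1)}$ |
| randomized | $q=1$, $n=2$ | $\sigma^{3/5}$ |
| randomized | $q=1$, $n\ge3$ | $\sigma^{1/2+o(1)}$ |

The first row is a baseline, and the other three are the main contribution. For randomized methods the error is measured in root mean square, and the problem does not react to the random choices of the method. The constants depend on the dimension. We count subgradient evaluations only, and make no claim about arithmetic cost. The randomized case $2\le q<n$ is left open.

We use several existing ideas. The volume of an inflated localization set, and cuts through its centroid, come from contextual search [7], [8]; the baseline upper bound adapts them to a moving target. Section III combines simplicial approximation of fixed points [9] with accuracy certificates in the sense of [10]. Section IV is a stochastic approximation scheme in the spirit of [11]. The lower bounds use two-hypothesis testing [12] and moment matching [13].

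**Notation.** The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\mathbb B$, the coordinate vectors are $e_i$, and $(a)_+=\max\{a,0\}$. We write $f_k=f(\cdot;t_k)$, and $x_k^*$ for its minimizer. In Sections II–IV, constants in $O(\cdot)$ depend only on $n$. "Small $\sigma$" means below a threshold that depends on the fixed data of the statement, but not on the sequence $\{f_k\}$.

## II. PROBLEM FORMULATION AND CORE IDEAS

The known data are a compact convex set $X\subset\mathbb R^n$, $n\ge2$, and positive numbers $\sigma,m,C,\bar r$.

**Assumption 1:** (Bounded drift) For all $k$, $x_k^*\in X$ and $\|x_{k+1}^*-x_k^*\|\le\sigma$.

**Assumption 2:** (Strong convexity and local boundedness) For all $k$:

(i) the function $f_k-m\|\cdot\|^2$ is finite and convex on $\mathbb R^n$;

(ii) the subgradients of $f_k$ on $X+\bar r\mathbb B$ have norm at most $C$.

These are the hypotheses of [1, Theorem 1] with the subgradient bound localized. Some localization is necessary, because the subgradients of a strongly convex function are unbounded on $\mathbb R^n$. Set

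$$R=C/m,\qquad \kappa=R/\sigma .$$

Assumption 2 forces $\operatorname{diam}X\le R$. The proof in [1] applies after projecting the iterates on $X$, and gives the floor $O(\sigma\kappa^{2/3})$.

A *problem* is a sequence $\{f_k\}$ satisfying both assumptions, together with measurable selections $g_k(x)\in\partial f_k(x)$, all fixed in advance. At step $k$, a method evaluates $g_k$ at $q$ adaptively chosen points of $\mathbb R^n$. It outputs a point $x_k$, which need not be a query point. As in the subgradient method, function values are not observed. The *floor* is

$$\limsup_{k\to\infty}\big(\mathbb E\|x_k-x_k^*\|^2\big)^{1/2}.$$

We denote by $\mathcal E_q$ the infimum over methods of the worst floor over problems, and by $\mathcal E_q^{\rm det}$ the same quantity for deterministic methods. Our algorithms output $x_k$ before querying $f_k$. Our lower bounds also allow the output to come afterwards.

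The usual analysis bounds the cost gap and then uses $m\|x_k-x_k^*\|^2\le f_k(x_k)-f_k(x_k^*)$. This cannot give a floor below the order $\sqrt{R\sigma}$. Indeed, take $f_k(x)=\frac C2|e_1^Tx\pm\frac\sigma2|+m\|x\|^2$ with independent random signs. For small $\sigma$, any output chosen before seeing $f_k$ has expected gap at least $(C\sigma-m\sigma^2)/4$.

We therefore proceed in two stages. Ordinary cuts keep the set of possible minimizers thin across the kinks of the cost. Random queries then locate the minimizer along the kinks. The rest of this section describes the first stage.

By strong convexity, a query at $x$ shows that $y=x_k^*$ satisfies the *cut*

$$g_k(x)^T(x-y)\ge2m\|x-y\|^2.\tag{2}$$

Let $P_0=X$. Let $P_k^+$ be the set of $y\in P_k$ that satisfy the cuts used at step $k$, and put

$$P_{k+1}=(P_k^++\sigma\mathbb B)\cap X.$$

These sets are compact and convex, and $x_k^*\in P_k^+\subseteq P_k$. Define

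$$s=100n\sigma,\qquad w=20(n+2)s,\qquad \Delta=Cw,\qquad\Lambda=n\log(1+\kappa).$$

Let $\Omega_k=P_k+s\mathbb B$ and $V_k=\operatorname{vol}\Omega_k/\operatorname{vol}(s\mathbb B)$, so that $1\le V_k\le e^\Lambda$. Let $c_k$ be the centroid of $\Omega_k$, and $A_k$ the symmetric square root of the covariance of the uniform law on $\Omega_k$. We use two standard facts on convex bodies. First [14],

$$c_k+A_k\mathbb B\subseteq\Omega_k\subseteq c_k+(n+1)A_k\mathbb B.\tag{3}$$

Second [15], for $g\ne0$ and $a\ge0$, the half-space $\{y:g^T(y-c_k)>a\|A_kg\|\}$ contains at least a fraction $1/e-a$ of the volume of $\Omega_k$.

A *probe* is a point $x\in c_k+A_k\mathbb B/10$. With $g=g_k(x)$, we call the probe *thin* if $\|A_kg\|\le20s\|g\|$, and *thick* otherwise.

**Lemma 1:** Let Assumptions 1 and 2 hold, and let $s\le\bar r$.

(a) We always have $V_{k+1}\le e^{1/100}V_k$. If the cut at a thick probe is used, then $V_{k+1}\le e^{1/100-1/5}V_k$.

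(b) A thin probe $x$ satisfies $f_k(x)\le f_k(x_k^*)+\Delta$. If its cut is used, then $P_k^+$ lies in a slab of half-width $w$ and has diameter at most $\sqrt{2Rw}$.

**Proof:** Translate so that $0\in P_k^+$. Then $\Omega_{k+1}\subseteq(1+\sigma/s)(P_k^++s\mathbb B)$, and $(1+\sigma/s)^n\le e^{1/100}$. After the cut at a thick probe, every $y\in P_k^++s\mathbb B\subseteq\Omega_k$ satisfies

$$g^T(y-c_k)\le\|A_kg\|/10+s\|g\|\le0.15\|A_kg\|.$$

The retained fraction of $\Omega_k$ is at most $1.15-1/e<e^{-1/5}$, which proves (a).

For a thin probe, (3) gives $|g^T(x-y)|\le w\|g\|\le\Delta$ for all $y\in P_k$. Taking $y=x_k^*$ bounds the cost gap. By (2), $\|x-y\|^2\le Rw/2$ on $P_k^+$. The slab is normal to $g$; if $g=0$, then $P_k^+=\{x\}$. ∎

Suppose that cuts at probes are used in $J$ out of at most $2J$ consecutive steps, one in each. Lemma 1(a) and $1\le V_k\le e^\Lambda$ give

$$\text{number of these probes that are thick}\ \le\ J/10+5\Lambda.\tag{4}$$

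**Proposition 1:** Let Assumptions 1 and 2 hold, and let $s\le\bar r$. The deterministic method that cuts at $c_k$ and outputs any $x_k\in P_k$ has floor $O(\sigma\kappa^{1/2})$.

**Proof:** By (4), any $\lceil6\Lambda\rceil$ consecutive steps contain a thin probe. The diameter of $P_k$ grows by at most $2\sigma$ per step. Thus, eventually, $\operatorname{diam}P_k\le\min\{R,\sqrt{2Rw}+2\sigma\lceil6\Lambda\rceil\}=O(\sqrt{R\sigma})$. ∎

## III. SEVERAL SUBGRADIENTS PER SAMPLE

Central cuts may all be nearly parallel, in which case $P_k$ stays long. To shorten it, we look for $n$ nearby points whose cuts, taken together, separate one end of $P_k$ from the other. A fixed-point argument shows that such points exist, and the algorithm guesses them.

For a constant $K$ chosen below, set

$$\varepsilon=K\sigma\kappa^{\frac{n-1}{2n-1}},\qquad\gamma=\frac1{4n(n+2)},\qquad\delta=2m(\gamma\varepsilon)^2,\qquad\lambda=\frac{\delta}{\delta+\Delta}.$$

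Let $H_k$ be the hyperplane through $c_k$ normal to a coordinate direction in which $P_k$ is widest. In the variable $A_k^{-1}(x-c_k)$, take a centered cube of side $2(n+1)$ within this hyperplane, and let $Q_k\subset H_k$ be its image in the original variable. By (3), $P_k\cap H_k\subseteq Q_k$.

Divide each side of the cube into $J=\lceil20n(n+1)/\lambda\rceil$ equal parts, and take the standard triangulation of the resulting grid. This triangulates $Q_k$ into

$$M=(n-1)!\,J^{n-1}$$

simplices with $n$ vertices each. Any two points $x,x'$ of the same simplex satisfy

$$\|A_k^{-1}(x-x')\|\le\lambda/(10\sqrt n).\tag{5}$$

**Algorithm 1.** At step $k$, output any $x_k\in P_k$. Take one of the following actions, each with probability $1/3$, and use all the resulting cuts.

1. Query the $n$ probes $c_k+A_ke_i/10$.
2. Query the $n$ probes $c_k-A_ke_i/10$.
3. Query the $n$ vertices of a uniformly chosen simplex of $Q_k$.

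**Theorem 1:** Let Assumptions 1 and 2 hold. There is a constant $K$, depending only on $n$, such that for small $\sigma$ Algorithm 1 satisfies

$$\mathbb E\|x_k-x_k^*\|^2\le3(\varepsilon+nR)^2(1-\sigma/\varepsilon)^k+33\varepsilon^2\qquad\text{for all }k\ge0.$$

In particular, its floor is $O\big(\sigma^{n/(2n-1)}R^{(n-1)/(2n-1)}\big)$.

**Proof:** *Step 1: a good simplex.* Suppose that all the $2n$ probes of step $k$ are thin. Their convex hull contains $c_k+A_k\mathbb B/(10\sqrt n)$. By Lemma 1(b) and convexity, $f_k\le f_k(x_k^*)+\Delta$ on this ellipsoid.

Let $G:Q_k\to\mathbb R^n$ be the piecewise affine interpolation of the values of $g_k$ at the vertices of the triangulation. By Brouwer's theorem, the map $x\mapsto\operatorname{proj}_{Q_k}(x-G(x))$ has a fixed point $\bar x$. Hence

$$G(\bar x)^T(y-\bar x)\ge0\qquad\text{for all }y\in Q_k.\tag{6}$$

Fix a simplex containing $\bar x$ and call it *good*. Let $v_1,\dots,v_n$ be its vertices, and define the convex set

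$$\mathcal U=\{y\in P_k:\ g_k(v_j)^T(y-v_j)<-\delta\ \text{ for all }j\}.$$

We claim that $\mathcal U$ does not meet $H_k$. Suppose that $y\in\mathcal U\cap H_k$, and put

$$y'=(1-\lambda)y+\lambda c_k\in Q_k,\qquad u_j=c_k+(v_j-\bar x)/\lambda.$$

By (5), $u_j$ lies in the ellipsoid above, so $g_k(v_j)^T(u_j-v_j)\le f_k(u_j)-f_k(v_j)\le\Delta$. Since $y'-\bar x=(1-\lambda)(y-v_j)+\lambda(u_j-v_j)$, we obtain

$$g_k(v_j)^T(y'-\bar x)<-(1-\lambda)\delta+\lambda\Delta=0\qquad\text{for all }j.$$

This contradicts (6), because $G(\bar x)$ is a convex combination of the vectors $g_k(v_j)$.

Thus $\mathcal U$ lies on one side of $H_k$. If the good simplex is queried, (2) shows that each $y\in P_k^+\setminus\mathcal U$ satisfies $2m\|y-v_j\|^2\le\delta$ for some $j$. Hence $P_k^+$ extends by at most $\gamma\varepsilon$ to the other side of $H_k$.

*Step 2: the gain in width.* Let $\widetilde D_k$ be the sum of the widths of $P_k$ in the $n$ coordinate directions, and let $D_k=\varepsilon+\widetilde D_k$. Suppose that $\widetilde D_k\ge\varepsilon$, and take $\sigma$ small enough that $s\le\gamma\varepsilon$.

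By (3), each side of $H_k$ contains at least a fraction $1/(n+2)$ of the width of $\Omega_k$ normal to $H_k$. So $P_k$ extends to each side by at least

$$\frac{\widetilde D_k}{n(n+2)}-s\ge3\gamma\widetilde D_k.$$

Querying the good simplex therefore lowers the sum of the widths by at least $2\gamma\widetilde D_k\ge\gamma D_k$. Passing from $P_k^+$ to $P_{k+1}$ raises this sum by at most $2n\sigma$.

*Step 3: the parameters.* Put $\beta=\gamma/M$. The ratio $\Delta/\delta$ equals $K^{-2}\kappa^{1/(2n-1)}$ times a constant depending on $n$. For large $\kappa$, it follows that $M$ has order $K^{-2(n-1)}\kappa^{(n-1)/(2n-1)}$, and that $\beta\varepsilon/\sigma$ has order $K^{2n-1}$. We can thus fix $K$ so that, for small $\sigma$,

$$4n\sigma/\varepsilon\le\beta/100,\qquad\beta\Lambda\le1.\tag{7}$$

*Step 4: contraction.* Let $Z_k=D_k^2V_k^\beta$. By Lemma 1(a), Step 2 and (7),

$$Z_{k+1}\le e^{\beta/50}Y_kZ_k.$$

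Here $Y_k=e^{-\beta/5}$ if action 1 or 2 queries a thick probe. We take $Y_k=1-\gamma$ if all the $2n$ probes are thin, $D_k\ge2\varepsilon$, and action 3 selects the good simplex. Otherwise $Y_k=1$.

Condition on the past. Since $g_k$ is fixed in advance, the types of the probes and the good simplex are then determined. If some probe is thick, then $\mathbb EY_k\le1-(1-e^{-\beta/5})/3\le1-\beta/20$. If all are thin and $D_k\ge2\varepsilon$, then $\mathbb EY_k\le1-\gamma/(3M)=1-\beta/3$. So, when $D_k\ge2\varepsilon$, the conditional mean of $Z_{k+1}$ is at most $(1-\beta/50)Z_k$.

When $D_k<2\varepsilon$, we have $Z_k\le4e\varepsilon^2<11\varepsilon^2$ and $Z_{k+1}\le(1+\beta/25)Z_k$. Combining the cases,

$$\mathbb EZ_{k+1}\le(1-\beta/50)\,\mathbb EZ_k+(\beta/50)\,33\varepsilon^2.$$

The claim follows from $\|x_k-x_k^*\|^2\le Z_k$, $Z_0\le e(\varepsilon+nR)^2$ and $\beta/50\ge\sigma/\varepsilon$. ∎

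Theorem 1 has the same form as [1, Theorem 1], a geometric transient followed by a floor, and its exponent exceeds $1/2$ in every dimension. The $n$ queries of a step can be made in parallel. The next section shows that in the plane a single query is enough to pass $1/2$.

## IV. ONE SUBGRADIENT IN THE PLANE

Let $n=2$. The minimum of a convex function of one variable differs from its value at a reference point by an integral of a function of its derivative. We use this to estimate the slope along a kink without bias, from single subgradients and without ever finding the kink. Set

$$\ell=\sigma\kappa^{2/5},\qquad a=\sigma/\ell,\qquad\alpha=\frac a{4m\ell},\qquad b=w+\sigma,\qquad\Gamma=Cb.$$

**Algorithm 2.** Start from any $x_0\in X$. At even steps, query $c_k$ and use its cut. At odd steps, use no cut. Call an odd step $k$ *active* if $c_{k-1}$ was thin. At every step that is not active, set $x_{k+1}=x_k$.

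At an active step, $P_k$ lies in a known strip of half-width $b$, by Lemma 1(b). Let $u$ be a unit vector along the strip, and let $\tilde x$ be the projection of $x_k$ on $P_k$. Take orthonormal coordinates $(y,z)$ in which the strip is $\{|y|\le b\}$, the coordinate $z$ increases along $u$, and $\tilde x$ has $z=0$. Write $g_y,g_z$ for the components of $g_k$, and define

$$h(z)=2\ell\,g_z(0,z),\qquad d(y,z)=2b\,\big(-\operatorname{sign}(y)\,g_y(y,z)\big)_+ .$$

With $Y$ uniform on $[-b,b]$ and $Z$ uniform on $[-\ell,\ell]$, consider

$$S_1=\max\{-\Gamma,\min\{h(Z),\Gamma\}\},\qquad S_2=d(Y,-\ell),\qquad S_3=-d(Y,\ell),$$

$$S_4=-3\Gamma\,\mathbf 1\{h(-\ell)<-\Gamma\},\qquad S_5=3\Gamma\,\mathbf 1\{h(\ell)>\Gamma\}.$$

Draw $I$ uniformly from $\{1,\dots,5\}$, evaluate $S=5S_I$ with one query, and set $x_{k+1}=\tilde x-\alpha Su$.

**Theorem 2:** Let $n=2$, and let Assumptions 1 and 2 hold. For small $\sigma$, Algorithm 2 satisfies

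$$\mathbb E\|x_k-x_k^*\|^2\le4R^2e^{-ak/5}+O(\ell^2)\qquad\text{for all }k\ge0.$$

In particular, its floor is $O(\sigma^{3/5}R^{2/5})$.

**Proof:** The sets $P_k$ and the active steps are not random. Consider an active step, condition on the past, and let $z^*$ be the $z$-coordinate of $x_k^*$. By Lemma 1(b), $|z^*|\le\operatorname{diam}P_k=O(\sigma\kappa^{1/2})$. Also $\Gamma\ge m\sigma^2\kappa$. For small $\sigma$ we thus have

$$4m\ell|z^*|\le\Gamma,\qquad2b\le\ell,\qquad2b+\ell\le\bar r.\tag{8}$$

The last inequality makes the bound $C$ valid at all the points used below. In particular, $|S|\le15\Gamma$.

*Step 1: the mean of $S$.* We show that

$$z^*\,\mathbb ES\le-4m\ell\,(z^*)^2\qquad\text{whenever }|z^*|\ge3\ell.\tag{9}$$

Reflecting $z$ changes the sign of $\mathbb ES$, so we may assume $z^*\ge3\ell$.

Let $\phi(z)=\min_{|y|\le b}f_k(y,z)$. The function $\phi(z)-mz^2$ is convex, and $\phi$ is minimal at $z^*$. Hence $\phi'(z)\le-2m(z^*-z)$ for almost every $z<z^*$, and

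$$\phi(\ell)-\phi(-\ell)\le-4m\ell z^*.\tag{10}$$

The function $d(\cdot,z)$ vanishes outside the segment from $0$ to a minimizer of $f_k(\cdot,z)$ on $[-b,b]$. Integrating over this segment gives

$$\mathbb E\,d(Y,z)=f_k(0,z)-\phi(z)\in[0,\Gamma],\qquad z=\pm\ell.\tag{11}$$

The function $h$ is nondecreasing, and $\mathbb Eh(Z)=f_k(0,\ell)-f_k(0,-\ell)$. Moreover,

$$g_z(0,\ell)(z^*-\ell)\le f_k(0,z^*)-f_k(0,\ell)\le f_k(0,z^*)-f_k(x_k^*)\le\Gamma.$$

Thus $h(\ell)\le\Gamma$ and $S_5=0$.

If $h(-\ell)\ge-\Gamma$, then $S_1=h(Z)$ and $S_4=0$. By (11), $\mathbb ES=\phi(\ell)-\phi(-\ell)$, and (10) gives (9). If $h(-\ell)<-\Gamma$, then $\mathbb ES\le\Gamma+\Gamma-3\Gamma=-\Gamma$, and (8) gives (9).

*Step 2: contraction.* Let $\Psi(v)=(\|v\|-5\ell)_+^2$. This is the squared distance to a ball, so its gradient is $2$-Lipschitz. Put $v=\tilde x-x_k^*$. Then $u^Tv=-z^*$ and $\Psi(v)\le\Psi(x_k-x_k^*)$.

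If $\|v\|>5\ell$, then $(z^*)^2\ge\|v\|^2-\ell^2\ge\max\{9\ell^2,\|v\|^2/2\}$. By (9),

$$-\alpha\,\mathbb ES\;u^T\nabla\Psi(v)=2\alpha(\|v\|-5\ell)\frac{z^*\,\mathbb ES}{\|v\|}\le-a\Psi(v).$$

If $\|v\|\le5\ell$, both $\Psi(v)$ and $\nabla\Psi(v)$ vanish. In either case,

$$\mathbb E\Psi(v-\alpha Su)\le(1-a)\Psi(v)+225\alpha^2\Gamma^2 .$$

Since $\ell^5=\sigma^3R^2$, we have $\alpha^2\Gamma^2=O(a\ell^2)$.

Next, $\sqrt\Psi$ is $1$-Lipschitz. One move of the minimizer thus replaces $\Psi$ by at most $(1+a/5)\Psi+(1+5/a)\sigma^2$, where $\sigma^2/a=a\ell^2$. With $\psi_k=\mathbb E\Psi(x_k-x_k^*)$, we obtain for every $k$

$$\psi_{k+1}\le\exp\big(a/5-a\,\mathbf 1\{k\text{ active}\}\big)\psi_k+O(a\ell^2).$$

By (4), any $T$ consecutive steps contain at least $2T/5-5\Lambda-1$ active ones. Since $a\Lambda\to0$ as $\sigma\to0$, the product of the exponential factors over these steps is at most $2e^{-aT/5}$. Therefore $\psi_k\le2R^2e^{-ak/5}+O(\ell^2)$. The claim follows from $\|v\|^2\le2\Psi(v)+50\ell^2$. ∎

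Algorithm 2 uses the same information budget as the running subgradient method. We show next that its exponent is optimal, and that no such gain over $1/2$ is possible with one query when $n\ge3$.

## V. LOWER BOUNDS

Lower bounds require some room for the minimizer and for the subgradients.

**Assumption 3:** (Non-degeneracy) The origin is an interior point of $X$, and $X+\bar r\mathbb B\subseteq(R/4)\mathbb B$.

**Theorem 3:** Consider the problems satisfying Assumptions 1 and 2, with data satisfying Assumption 3. Fix $q\ge1$ and $\theta>0$. There is $c=c(n,q,\theta)>0$ such that, for small $\sigma$:

(a) $\mathcal E_q^{\rm det}\ge c\,\sigma\kappa^{1/2}$;

(b) $\mathcal E_q\ge c\,\sigma\kappa^{(n-1)/(2n-1)}$;

(c) $\mathcal E_1\ge c\,\sigma\kappa^{2/5}$;

(d) if $n\ge3$, then $\mathcal E_1\ge c\,\sigma\kappa^{1/2-\theta}$.

With Proposition 1 and Theorems 1 and 2, this establishes the table in Section I. The proof consists of the reduction below and the three examples of Section VI.

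Let $1\le d<n$ and $\mathcal D=[-1,1]^d\times[-1,1]$, with points $(y,z)$. A *valley* of sign $\nu\in\{\pm1\}$ and slope $\eta\in(0,1]$ is a convex function $F$ on $\mathcal D$, with a selection of subgradients, that has the following properties. Both $|F|$ and its Lipschitz constant are at most $10$. Moreover, for some $\xi,\tau\in[-\frac14,\frac14]^d$, the function $\phi(z)=F(\xi+\tau z,z)$ satisfies on $\mathcal D$

$$F(y,z)\ge\phi(z)+\eta\|y-\xi-\tau z\|,\qquad\eta\le-\nu\phi'(z)\le1.\tag{12}$$

To extend $F$, let $G(v)=60\|v\|_\infty-40$. Put $\widetilde F=\max\{F,G\}$ on $\mathcal D$ and $\widetilde F=G$ elsewhere. Then $\widetilde F=F$ on $\mathcal D/2$, and $\widetilde F=G$ where $\|v\|_\infty\ge5/6$. So $\widetilde F$ is convex and $60$-Lipschitz on $\mathbb R^{d+1}$.

A query to $\widetilde F$ returns the selected subgradient of $F$ where $F>G$. Elsewhere it returns a subgradient $\pm60e_i$ of $G$, chosen by a fixed rule. At a given point, the answer is thus determined by the value and the subgradient of $F$.

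**Lemma 2:** Let Assumption 3 hold, let $\sigma$ be small, and let $T$ be a positive integer with

$$T^2\le\eta\kappa/(500n^{3/2}).\tag{13}$$

Let $\mu_\pm$ be laws on valleys of sign $\pm1$ and slope $\eta$. Consider deterministic strategies that make $q$ adaptive queries to each of $T$ independent samples $\widetilde F$ in turn. Suppose that, for every such strategy, the laws of the answers under $\mu_+$ and $\mu_-$ have total variation distance at most $1/2$. Then $\mathcal E_q\ge T\sigma/4$.

**Proof:** Divide time into epochs of $2T$ steps. At the $j$-th step of an epoch, let $\zeta_k=\min\{j,2T-j\}/(2T)$. Give each epoch a sign $\nu$, and let $F_k$ be any valleys of that sign and of slope $\eta$. Put $a=\sigma/(2\sqrt n)$ and $\varepsilon=T\sigma$. Writing $x=(ay,\varepsilon z,x')$ with $x'\in\mathbb R^{n-d-1}$, define

$$f_k(x)=\frac{Ca}{124}\Big[\widetilde F_k(y,z)+2(|z|-\zeta_k)_+\Big]+m\|x\|^2.\tag{14}$$

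Each of the two terms has subgradients of norm at most $C/2$ on $X+\bar r\mathbb B$, so Assumption 2 holds. A query to $f_k$ is answered from one query to $\widetilde F_k$ and fixed subgradients of the known terms.

We now find the minimizer, which has $x'=0$. Divide (14) by $Ca/124$. The quadratic term becomes $\mu'\|y\|^2+\mu z^2$, where

$$\mu'\le\mu=248\sqrt n\,T^2/\kappa\le\eta/(2n).$$

On $\mathcal D$, this term is $\eta$-Lipschitz in $y$, and its derivative along $y=\xi+\tau z$ has modulus at most $\eta$. By (12), the cost with $F_k$ in place of $\widetilde F_k$ is minimized over $\mathcal D$ on this line, at $z=\nu\zeta_k$. This point lies in $\mathcal D/2$, where $\widetilde F_k=F_k$, while $\widetilde F_k\ge F_k$ on $\mathcal D$. It is therefore a local minimizer of (14), and hence the global one.

In one step, the first $d$ coordinates of $x_k^*$ move by at most $a\sqrt d\le\sigma/2$, and the next coordinate by at most $\sigma/2$. The minimizers are within $O(\sqrt{R\sigma})$ of the origin, so Assumption 1 holds for small $\sigma$.

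Choose the signs of the epochs independently and uniformly. Given the signs, draw the $F_k$ independently from $\mu_\nu$. At the $T$-th step of an epoch, coordinate $d+1$ of $x_k^*$ equals $\nu\varepsilon/2$. Conditionally on the earlier epochs and on the random seed of the method, any guess of $\nu$ is wrong with probability at least $1/4$. Thus

$$\mathbb E\min\{\|x_k-x_k^*\|^2,\varepsilon^2\}\ge\varepsilon^2/16$$

for infinitely many $k$. By the reverse Fatou lemma, some fixed realization of the problem has floor at least $\varepsilon/4$. ∎

Linear interpolation of (14) between samples gives a cost that is continuous in time and satisfies Assumption 2 at all times. The lower bounds therefore also apply to continuously varying problems (1).

## VI. WORST-CASE EXAMPLES

In this section, constants may depend on $n$, $q$ and the integer $N$ introduced below. We fix a probability density $p$ supported in $[-\frac14,\frac14]$ such that $\sqrt p$ is smooth on $\mathbb R$.

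### A. A narrow tube: proof of Theorem 3(a) and (b)

Take $d=n-1$, let $\xi$ be uniform on $[-\frac14,\frac14]^d$, and define

$$F(y,z)=\max\Big\{\|y-\xi\|_\infty,\ \tfrac12\|y-\xi\|_\infty+\eta(1-\nu z)\Big\}.$$

For $\eta\le1/(16n)$ this is a valley, with $\tau=0$. Wherever the first piece attains the maximum, select one of its subgradients $\pm e_i$ by a fixed rule.

Outside the tube $\|y-\xi\|_\infty<4\eta$, the answers of $\widetilde F$ coincide with those of the extension $\widetilde F^0$ of $F^0=\|y-\xi\|_\infty$. The latter do not depend on $\nu$ and take at most $4n$ values.

Run a deterministic strategy against independent copies of $\widetilde F^0$. Given the past, its $q$ queries at one step belong to a fixed list of at most $(4n)^q$ points. The probability that one of them lies in the tube is therefore at most

$$(4n)^q(16\eta)^d.\tag{15}$$

Choose $\eta=(2T(4n)^q)^{-1/d}/(16n)$. With probability at least $1/2$, all the $T$ tubes are missed, and then the two signs give the same answers. Condition (13) allows $T$ of order $\kappa^{d/(2d+1)}$. Lemma 2 gives (b).

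For (a), fix a constant $\eta\le1/(16n)$ for which (15) is below $1$, and take $T$ of order $\sqrt\kappa$ satisfying (13). Given a deterministic method, choose $\xi$ at each step of (14), inductively, so that all its queries miss the tube. The problem with all signs positive and the problem with all signs negative then produce the same outputs. Their minimizers are $T\sigma$ apart infinitely often, so one of them has floor at least $T\sigma/2$. ∎

### B. A randomly tilted kink: proof of Theorem 3(c)

Take $d=1$, let $\xi,\tau,\chi$ be independent with density $p$, and consider the valley

$$F(y,z)=|y-\xi-\tau z|+\chi-\nu\eta z.$$

Fix a query $(y,z)\in\mathcal D$. Put $\vartheta=\operatorname{sign}(y-\xi-\tau z)$ and

$$(\xi',\tau',\chi')=(\xi-\vartheta\nu\eta z,\ \tau+\vartheta\nu\eta,\ \chi-\nu\eta z).$$

Then $\xi'+\tau'z=\xi+\tau z$. The value of $F$ is $|y-\xi'-\tau'z|+\chi'$, and almost surely its gradient is $(\vartheta,-\vartheta\tau')$. So the answer is a function of $(\xi',\tau',\chi')$ that does not involve $\nu$.

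This change of variables translates each half-space $\{\vartheta=\pm1\}$ onto itself, by a vector of length at most $2\eta$. The square root of the joint density of $(\xi,\tau,\chi)$ is Lipschitz and compactly supported. The densities $p_\pm$ of $(\xi',\tau',\chi')$ under the two signs thus have Hellinger affinity

$$\int\sqrt{p_+p_-}=1-\tfrac12\int(\sqrt{p_+}-\sqrt{p_-})^2\ge1-O(\eta^2).$$

Passing to the answer cannot lower the affinity, and the bound is uniform in the query. By successive conditioning, the affinity $\mathcal A$ of $T$ answers is at least $(1-O(\eta^2))^T$. The total variation distance is at most $\sqrt{1-\mathcal A^2}$, which is below $1/2$ when $\eta$ is a small multiple of $T^{-1/2}$. Condition (13) then allows $T$ of order $\kappa^{2/5}$, and Lemma 2 gives (c). ∎

### C. An oscillating cone: proof of Theorem 3(d)

With two directions across the kink, the slope along it can be hidden to every polynomial order. We use a random radial phase with the following property.

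**Lemma 3:** For each $N\ge1$ there are $r_0>1$ and a random smooth function $W:[0,\infty)\to\mathbb R$ such that:

(i) $W=0$ on $[0,1/2]$, and $W',W''$ are bounded by a deterministic constant;

(ii) on $[r_0,\infty)$, $W$ equals a constant $U$ that is uniform on $[0,2\pi)$;

(iii) for all integers $1\le l,j\le N$ and $0\le b\le N$,

$$\mathbb E\int_0^{r_0}r^j\,W'(r)^b\,e^{\mathrm ilW(r)}\,dr=0.$$

**Proof:** Let $\iota$ be smooth, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. We seek $W=U\iota+H$, where $H$ is drawn from a finite subset of $C_c^\infty(1,\infty)$. For each $l$, define complex vectors indexed by $(j,b)$:

$$m_l=\Big(\mathbb E\int_0^1r^j(U\iota')^be^{\mathrm ilU\iota}dr\Big)_{j,b},\qquad M_l(H)=\Big(\int_1^\infty r^j\big[(H')^be^{\mathrm ilH}-\mathbf 1\{b=0\}\big]dr\Big)_{j,b}.$$

*Step 1.* We show that a linear functional that is bounded on the set of all $M_l(H)$ vanishes at $m_l$. The value of such a functional at $M_l(H)$ is

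$$\mathcal L(H)=\int_1^\infty\big[\Pi(r,H')e^{\mathrm ilH}-\Pi(r,0)\big]dr,$$

where $\Pi(r,v)$ is a polynomial with $\Pi(0,\cdot)=0$.

The map $t\mapsto\mathcal L(H(\cdot-t))$ is a polynomial that is bounded for $t\ge0$, so it is constant. Its derivative at $t=0$ gives

$$\int_1^\infty\big[\partial_r\Pi(r,H')e^{\mathrm ilH}-\partial_r\Pi(r,0)\big]dr=0\qquad\text{for all }H.$$

Hence every $H$ satisfies the Euler–Lagrange equation of this integral. In that equation, the coefficient of $H''$ is $-\partial_v^2\partial_r\Pi(r,H')e^{\mathrm ilH}$. Since $H,H',H''$ can be prescribed independently at a point, $\partial_v^2\partial_r\Pi=0$. Together with $\Pi(0,\cdot)=0$, this gives

$$\Pi(r,v)=\Pi_0(r)+\mathrm ilv\,\Pi_1(r),\qquad\Pi_1(0)=0.$$

Integration by parts yields $\mathcal L(H)=\int_1^\infty(\Pi_0-\Pi_1')(e^{\mathrm ilH}-1)\,dr$. Letting $H$ approach $(\pi/l)\mathbf 1_{[1,t]}$, we see that the polynomial $t\mapsto\int_1^t(\Pi_0-\Pi_1')\,dr$ is bounded for $t\ge1$. So $\Pi_0=\Pi_1'$, and the value of the functional at $m_l$ is

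$$\mathbb E\int_0^1\frac d{dr}\big[\Pi_1e^{\mathrm ilU\iota}\big]dr=\Pi_1(1)\,\mathbb Ee^{\mathrm ilU}-\Pi_1(0)=0.$$

*Step 2.* Let $\mathcal S$ be the complex absolutely convex hull of the vectors $M_l(H)$. By Step 1 and the separation theorem, every multiple of $m_l$ lies in the closure of $\mathcal S$. In finite dimension, this closure is contained in $2\mathcal S$. We thus have finite representations

$$-m_l=\sum_i a_{li}M_l(H_{li}),\qquad\sum_i|a_{li}|\le\frac1{4N}.$$

Given $U$, choose $H=H_{li}$ with probability

$$\pi_{li}(U)=2|a_{li}|+2\operatorname{Re}(a_{li}e^{-\mathrm ilU}),$$

and choose $H=0$ with the remaining probability. These numbers are nonnegative, and their sum is at most $1$. Take $r_0$ beyond the supports of all the $H_{li}$. Then (i) and (ii) hold.

For $1\le l'\le N$, we have $\mathbb E[e^{\mathrm il'U}\pi_{li}(U)]=a_{li}\mathbf 1\{l'=l\}$. Since $\mathbb Ee^{\mathrm ilU}=0$, the vector of the moments in (iii) is

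$$m_l+\mathbb E\big[e^{\mathrm ilU}M_l(H)\big]=m_l+\sum_ia_{li}M_l(H_{li})=0.\qquad∎$$

We now prove Theorem 3(d). Take $d=2$, an odd $N$, and a small $h>0$. Draw the following independently:

- the function $W$ of Lemma 3;
- the numbers $\xi_1,\xi_2,\chi$ and $L-2$, each with density $p$;
- an angle $\psi$ with density proportional to $(-\nu\cos\psi)_+^N$.

Define

$$F(y,z)=\chi+L\|y-\xi\|+\|y\|^2+h^7z^2+h^5z\cos\big(\psi+W(\|y-\xi\|/h)\big).$$

The last term is smooth by Lemma 3(i). On $\mathcal D$, its Hessian has blocks $O(h^3)$ in $(y,y)$, $O(h^4)$ in $(y,z)$, and $0$ in $(z,z)$. For small $h$, adding the Hessian $\operatorname{diag}(2I,2h^7)$ of the quadratic terms gives a positive definite matrix. Hence $F$ is convex on $\mathcal D$, and its modulus and Lipschitz constant are below $10$.

Since $L\ge7/4$ and $2\|\xi\|<3/4$, for small $h$ we have

$$F(y,z)\ge F(\xi,z)+\tfrac12\|y-\xi\|,\qquad\partial_zF(\xi,z)=h^5\cos\psi+2h^7z.$$

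On the event $|\cos\psi|\ge h$, the function $F$ is thus a valley of sign $\nu$ and slope $\eta=h^6/2$. Let $\mu_\nu$ be its law conditioned on this event. The conditioning changes the law by $O(h^{N+1})$ in total variation, so it suffices to compare the unconditioned laws.

Fix a query $(y,z)\in\mathcal D$. Write $\xi=y-hr\omega$, with $r\ge0$ and $\|\omega\|=1$, and put

$$\psi'=\psi+W(r)\ \ (\mathrm{mod}\ 2\pi),\qquad L'=L-h^4zW'(r)\sin\psi',\qquad\chi'=\chi+Lhr.$$

The value and the gradient of $F$ are

$$\chi'+\|y\|^2+h^7z^2+h^5z\cos\psi'\qquad\text{and}\qquad\big(L'\omega+2y,\ 2h^7z+h^5\cos\psi'\big).$$

So the answer is a function of $(\omega,\psi',L',\chi')$, and this vector ranges over a bounded set that does not depend on $h$.

For fixed $W$ and $r$, the map $(\psi,L,\chi)\mapsto(\psi',L',\chi')$ is triangular with unit Jacobian. Since $N$ is odd, the two densities of $\psi$ differ by a constant multiple of $\cos^N\psi$. The two densities of $(\omega,\psi',L',\chi')$ therefore differ by a constant multiple of

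$$h^2\,\mathbb E\int_0^\infty r\cos^N\!\big(\psi'-W(r)\big)\,\Phi\big(hr,h^4W'(r)\big)\,dr,\tag{16}$$

where the expectation is over $W$, and

$$\Phi(u,v)=p(y_1-u\omega_1)\,p(y_2-u\omega_2)\,p(L'+vz\sin\psi'-2)\,p\big(\chi'-(L'+vz\sin\psi')u\big).$$

The function $\cos^N$ is a trigonometric polynomial of degree $N$ without constant term. By Lemma 3(ii), the range $r\ge r_0$ contributes zero to (16).

For $r\le r_0$, expand $\Phi$ at $(0,0)$ up to total degree $N-1$. Each term of the expansion contributes zero, by Lemma 3(iii) and its complex conjugate. The derivatives of $\Phi$ of order $N$ are uniformly bounded for $|u|,|v|\le1$, so the remainder is $O(h^N)$.

The laws of one answer under $\mu_+$ and $\mu_-$ are thus within $O(h^N)$ in total variation, uniformly in the query. By successive coupling, the laws of $T$ answers are within $O(Th^N)$. This is below $1/2$ when $h$ is a small multiple of $T^{-1/N}$. Condition (13) then allows $T$ of order $\kappa^{N/(2N+6)}$. Choosing $N$ with $N/(2N+6)\ge1/2-\theta$ and applying Lemma 2 gives (d). ∎

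The factor $r$ in (16) explains why the plane is different. With only one direction across the kink this factor is absent, and Lemma 3(iii) would also be needed for $j=0$. That is impossible, since (i) and (ii) give $\mathbb E\int_0^{r_0}W'e^{\mathrm ilW}dr=\mathrm i/l\ne0$.
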